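\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algo}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\expit}{\operatorname{expit}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}

\title{How Many Parameters Does a Posterior Need to Overcome\\ Feedback on a Logistic Propensity Score?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-step procedures such as the Linked Bayesian Bootstrap give calibrated inference for an average treatment effect when only the propensity score model is correct. A posterior built from a single likelihood or loss is instead exposed to feedback from the outcomes. We determine the order of the number of parameters that such a posterior needs to overcome it. The propensity score is logistic in a fixed number of bounded covariates, and the outcome is bounded with unrestricted regression. Models may change with the sample size $n$. We require a non-negative Lipschitz loss on a compact parameter set, a unique best fit, a minimal risk of at most a power of $\log n$, and a weak prior mass condition. In this class, order $\log\log n$ parameters are necessary and sufficient for uniform root-$n$ contraction. With $D$ parameters and bounded minimal risk, the best exponent of contraction falls short of $1/2$ by $\exp\{-\Theta(D)\}$. The upper bounds come from an explicit loss whose Gibbs posterior, with order $\log\log n$ parameters, has the same normal limit as the Linked Bayesian Bootstrap and nominal asymptotic coverage. The lower bound rests on a quantitative rigidity theorem for degenerate convex functions.
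\end{abstract}

\section{Introduction}

A targeted parameter can often be estimated without a correct model for most of the data. In an observational study, a correct parametric model for treatment assignment is enough to estimate the average treatment effect at rate $n^{-1/2}$: one fits the propensity score and then weights the outcomes. It has long been debated whether Bayes' rule can do the same. In a joint model for treatment and outcome \citep{McCandless2009}, a mis-specified outcome component pulls the propensity parameter away from its true value and biases the effect \citep{Zigler2013}. This feedback can be cut \citep{McCandless2010}, but the result is no longer the posterior of a joint model; see \citet{Saarela2016}.

The Linked Bayesian Bootstrap of \citet{Stephens2023} avoids feedback by solving both estimation steps under one set of Dirichlet weights. \citet{Sabbagh2026} prove that it is calibrated. They also observe that its two estimating functions are not the gradient of a common loss, so that it lies outside the single-loss framework of \citet{Bissiri2016} and \citet{Lyddon2019}. Their observation concerns a loss with the original parameters. It leaves open whether a larger model, with auxiliary parameters and tuned to the sample size, can reproduce the two-step answer by one application of Bayes' rule, and how large that model must be.

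We answer this question for a logistic propensity score with bounded data and a fixed number of covariates. Consider a non-negative Lipschitz loss on a compact subset of $\R^D$, with a unique best fit, minimal risk at most $B\ge1$, and a prior that is not too thin near the best fit. We prove that if the posterior of the effect concentrates within $r\ge n^{-1/2}$ of the truth, uniformly over the causal model, then
\begin{equation}\label{eq:intro}
\log n\ \le\ C^{D}\,\{1+\log (Bnr^2)\}.
\end{equation}
So with $B$ bounded and $D$ fixed, no tuning achieves the root-$n$ rate, and the shortfall is a power of $n$. We then construct a loss showing that the exponential dependence on $D$ is correct. It holds a chain of copies of the propensity parameter, arranged so that the feedback on each copy is at most of the order of the cube of the bound on the previous one. With order $\log\log n$ copies, and $B$ a power of $\log\log n$, its posterior satisfies the Bayesian/frequentist duality of the Linked Bayesian Bootstrap.

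The closest earlier work is of three kinds. First, \citet{RobinsRitov1997} show that procedures which ignore a known propensity score can fail. Their argument does not cover models that tie the outcome and treatment components together, as ours may. Secondly, the known remedies bring in a separately fitted propensity score \citep{RayVaart2020}, correct the posterior afterwards \citep{Yiu2023}, temper the suspect component \citep{Carmona2020}, or use a regression basis rich enough to approximate the inverse propensity score \citep{Robins2007,HanDing2026}. Thirdly, the gap between estimating equations and losses is studied in the theory of elicitation \citep{Dimitriadis2020,FrongilloKash2021,Jia2026}. That theory asks which losses, with how many parameters, recover a functional exactly. It does not measure approximation error or posterior spread. We know of no earlier bound of the form \eqref{eq:intro}, or construction matching it.

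Section \ref{sec:background} describes the causal model and the class of posteriors. Section \ref{sec:chain} constructs the chained loss. Section \ref{sec:results} states the upper and lower bounds, and section \ref{sec:discussion} discusses their scope. Proofs are in the supplementary material.

\section{Two-Step Inference and Single-Loss Posteriors}\label{sec:background}

Let $O_1,\ldots,O_n$ be independent copies of $O=(X,Z,Y)$ with law $P$ and empirical measure $\Pn$. We write $Qf=\int f\,dQ$, and $|\cdot|$ for the Euclidean norm.

\subsection{The Causal Model}

Suppose that $X\in[-1,1]^q$, $Z\in\{0,1\}$ and $Y\in[0,1]$. With $e(x;h)=\expit(h^\top x)$, define the logistic loss, its score, and the inverse weighting function by
\begin{gather*}
\rho(o;h)=\log(1+e^{h^\top x})-zh^\top x,\qquad u(o;h)=x\{z-e(x;h)\},\\
m(o;h)=\frac{zy}{e(x;h)}-\frac{(1-z)y}{1-e(x;h)}.
\end{gather*}
Fix $q\ge1$ and $0<\kappa\le1/(20q)$. Let $\cP$ be the class of laws such that $P(Z=1\mid X)=e(X;h_0)$ for some $h_0\in[-1,1]^q$, $P(XX^\top)\succeq\kappa I$, and
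\begin{equation}\label{eq:V}
V=V(P):=\min_{\beta\in\R^q}\Var_P\{m(O;h_0)-\beta^\top u(O;h_0)\}\ \ge\ \kappa .
\end{equation}
The outcome regression is otherwise arbitrary. The targeted parameter is $\theta(P)=Pm(\cdot;h_0)$, which is the average treatment effect when there is no unmeasured confounding. We write $\beta_0$ for the minimizer in \eqref{eq:V}. Both $\beta_0$ and $V$ are bounded over $\cP$. Let $\cP_0\subset\cP$ consist of the laws with binary $Y$ and finitely supported $X$.

\subsection{The Linked Bayesian Bootstrap}

Let $\hat h_n$ minimize $\Pn\rho(\cdot;h)$ over $[-2,2]^q$, and put $\hat\theta_n=\Pn m(\cdot;\hat h_n)$. Since $\nabla_hm=-mu$, the usual two-step expansion gives
\begin{equation}\label{eq:twostep}
\hat\theta_n-\theta(P)=(\Pn-P)\{m(\cdot;h_0)-\beta_0^\top u(\cdot;h_0)\}+o_P(n^{-1/2});
\end{equation}
see \citet{Henmi2004}. The functions involved and their derivatives are bounded, and the information matrix is bounded below. Hence \eqref{eq:twostep}, and the standard normal limit of $(n/V)^{1/2}\{\hat\theta_n-\theta(P)\}$, hold uniformly over $\cP$.

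The Linked Bayesian Bootstrap recomputes both $\hat h_n$ and $\hat\theta_n$ with the same $\mathrm{Dir}(1,\ldots,1)$ weights. By Theorem 4.2 of \citet{Sabbagh2026}, its output is asymptotically $\mathcal N(\hat\theta_n,V/n)$. This is our benchmark.

\subsection{Posteriors from a Single Loss}

A \emph{model of dimension} $D\ge1$ has four ingredients: a compact set $H\subset\R^D$; a measurable loss $l(o;\eta)\ge0$ that is Lipschitz in $\eta\in H$ for each $o$; a prior $\pi$ on $H$; and a measurable function $g:H\to\R$ giving the reported effect. No bound is placed on the Lipschitz constant. All four may depend on $n$. Only $g$ may depend on the data, and only through $(X_i,Z_i)_{i\le n}$; this allows a fitted regression to be averaged over the observed covariates. The posterior is
\begin{equation}\label{eq:posterior}
\Pi_n(d\eta)\ \propto\ \exp\Big\{-\sum_{i=1}^nl(O_i;\eta)\Big\}\,\pi(d\eta).
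\end{equation}
We say that it has \emph{radius $r$} on a class of laws if, for each $P$ in the class,
\[
P^n\Big[\Pi_n\{|g-\theta(P)|\le r\}\ge\tfrac34\Big]\ge\tfrac34 .
\]

\begin{assumption}[Regularity at level $B$]\label{ass:reg}
For each $P$ in the class considered, the risk $R_P(\eta)=Pl(\cdot;\eta)$ satisfies:
\begin{enumerate}
\item[(i)] all minimizers of $R_P$ give the same function $l(\cdot;\eta)$;
\item[(ii)] $\min R_P\le B$;
\item[(iii)] $\pi\{R_P\le\min R_P+n^{-1/2}\}\ge\exp(-n^{1/2})$.
\end{enumerate}
\end{assumption}

For a binary outcome, \eqref{eq:posterior} covers ordinary Bayesian inference from a positive likelihood $f(y,z\mid x;\eta)$, with $l=-\log f$. Then (i) says that the Kullback--Leibler projection is unique as a distribution, and (ii) holds with $B=\log4$ as soon as the model contains the uniform law on $\{0,1\}^2$. For a general loss, (ii) fixes the scale, which is otherwise arbitrary. Condition (iii) prevents the prior from overriding the loss. Some condition like (i) is needed for dimension to have meaning, because a finite grid of any size can be indexed by one real parameter.

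A general non-negative loss gives the Gibbs posterior of \citet{Bissiri2016}. This is also the posterior of a deliberately mis-specified likelihood. For binary $Y$, give probability $e^{-l}/4$ to each value of $(y,z)$, and give the remainder to a value that is never observed.

\section{A Chained Loss for the Targeted Parameter}\label{sec:chain}

\subsection{An Illustrative Calculation}

We begin informally. Under the loss $\alpha\rho(o;h)+\{s-m(o;h)\}^2/2$, the second term displaces $h$ by order $1/\alpha$. The resulting bias in $s$ is negligible only when $\alpha\gg n^{1/2}$, and the minimal risk is then as large. Dividing the loss by $\alpha$ keeps the risk bounded but widens the posterior to $(\alpha/n)^{1/2}$. Balancing width against bias gives the rate $n^{-1/3}$.

Now call this parameter $h_1$, suppose that it is displaced by $\delta$, and add a second copy $h_2$ with its own logistic loss. To pass from $Pm(\cdot;h_1)$ to $Pm(\cdot;h_2)$ we need a gradient and a Taylor remainder. The gradient is multiplied by $h_2-h_1$, so it can be learned with a small weight. The remainder has size $\delta^2$, so its squared error loss has size $\delta^4$ and exerts a force of only $\delta^3$ on $h_2$. Repeating the step gives a telescoping sum, similar in form to that of multilevel Monte Carlo \citep{Giles2008}. Here, however, all levels are fitted at once.

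\subsection{The Construction}

For an integer $J\ge2$, set
\[
\alpha=n^{1/(2\cdot3^{J-1})},\qquad \lambda_j=\alpha^{-3^{j-1}}\quad(1\le j\le J),
\]
so that $\lambda_{J-1}=n^{-1/6}$ and $\lambda_J=n^{-1/2}$. The parameter is
\[
\eta=(h_1,\ldots,h_J,\ \beta,\ v,\ s_1,\ldots,s_J,\ b_1,\ldots,b_{J-1}),
\]
where $h_j,\beta,b_j\in\R^q$ and $v,s_j\in\R$. Its dimension is $D=(2q+1)J+1$. Suppressing $o$ and $\beta$, write $\mu(h)=m(o;h)-\beta^\top u(o;h)$ and $\dot\mu=\nabla_h\mu$, and define
\[
A_1=\mu(h_1),\qquad A_j=\mu(h_j)-\mu(h_{j-1})-(h_j-h_{j-1})^\top\dot\mu(h_{j-1})\quad(2\le j\le J).
\]
The \emph{chained loss} and its reported effect are
\begin{align}
l_J(o;\eta)&=\alpha\sum_{j=1}^J\rho(o;h_j)+\frac{(s_1-A_1)^2}{2v}+\frac12\log\frac{2v}{\kappa}\notag\\
&\qquad+\frac{\alpha^{1/3}}2\sum_{j=2}^J(s_j-A_j)^2+\frac12\sum_{j=1}^{J-1}\lambda_j|b_j-\dot\mu(h_j)|^2,\label{eq:loss}\\
g(\eta)&=\sum_{j=1}^Js_j+\sum_{j=1}^{J-1}(h_{j+1}-h_j)^\top b_j.\label{eq:g}
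\end{align}
The two terms containing $v$ form a Gaussian regression of $m$ on the score $u$. Its residual variance estimates $V$, and this is what calibrates the posterior.

The set $H$ is a box. We take $h_j\in[-2,2]^q$, $\beta\in[-R_0,R_0]^q$ and $v\in[\kappa/2,R_0]$, where $R_0=1+\sup_{\cP}(|\beta_0|+V)$. Each $s_j$ and each coordinate of $b_j$ lies in $[-R_1,R_1]$, where $R_1-1$ bounds all the $|A_j|$ and $|\dot\mu|$ on these ranges. Both constants depend only on $q$ and $\kappa$. The prior is uniform on $H$, and the loss of the model is $\omega l_J$ for a learning rate $\omega\in(0,1]$.

Write $\mathbf h=(h_1,\ldots,h_J)$. For any probability measure $Q$,
\begin{equation}\label{eq:square}
\begin{split}
Ql_J={}&\Psi_Q(\mathbf h,\beta,v)+\frac{(s_1-QA_1)^2}{2v}\\
&+\frac{\alpha^{1/3}}2\sum_{j\ge2}(s_j-QA_j)^2+\frac12\sum_{j<J}\lambda_j|b_j-Q\dot\mu(h_j)|^2,
\end{split}
\end{equation}
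where $\Psi_Q=\alpha\sum_jQ\rho(\cdot;h_j)+G_Q+W_Q$ and
\begin{align*}
G_Q(h_1,\beta,v)&=\frac{\Var_QA_1}{2v}+\frac12\log\frac{2v}\kappa,\\
W_Q(\mathbf h,\beta)&=\frac{\alpha^{1/3}}2\sum_{j\ge2}\Var_QA_j+\frac12\sum_{j<J}\lambda_j\operatorname{tr}\Var_Q\dot\mu(h_j).
\end{align*}
The posterior therefore has the following exact description.

\begin{algo}[A Draw from the Chained Posterior]\label{algo:chain}
\leavevmode
\begin{enumerate}
\item Draw $(\mathbf h,\beta,v)$ from the density on its box proportional to $v^{1/2}\exp(-\omega n\Psi_{\Pn})$.
\item Draw independently
\begin{gather*}
s_1\sim\mathcal N\Big(\Pn A_1,\frac v{\omega n}\Big),\qquad
s_j\sim\mathcal N\Big(\Pn A_j,\frac{\alpha^{-1/3}}{\omega n}\Big)\quad (j\ge2),\\
b_j\sim\mathcal N\Big(\Pn\dot\mu(h_j),\frac{I}{\omega n\lambda_j}\Big)\quad(j<J).
\end{gather*}
\item If $\eta\notin H$, return to step 1. Otherwise output $g(\eta)$.
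\end{enumerate}
\end{algo}

\section{Asymptotic Results}\label{sec:results}

\subsection{The Chained Posterior: Bayesian and Frequentist Duality}

\begin{theorem}\label{thm:upper}
Let $J=J_n\ge2$ satisfy $\alpha\ge J^4$, and let $n^{-1/4}\le\omega=\omega_n\le1$. For the model of section \ref{sec:chain}, the following hold with a constant $C$ depending only on $q$ and $\kappa$.
\begin{enumerate}
\item[(a)] We have $0\le\omega l_J\le C\omega J\alpha$, and for large $n$ Assumption \ref{ass:reg} holds on $\cP$ with $B=C\omega J\alpha$.
\item[(b)] The posterior of the effect satisfies
\[
\sup_{P\in\cP}\ \mathbb E_P\Big\|\Pi_n(g\in\cdot)-\mathcal N\Big(\hat\theta_n,\frac{V(P)}{\omega n}\Big)\Big\|_{TV}\longrightarrow0 .
\]
\end{enumerate}
In particular, for large $n$ the posterior has radius $C(\omega n)^{-1/2}$ on $\cP$. If $\omega=1$, its equal-tailed credible intervals have nominal asymptotic coverage, uniformly over $\cP$.
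\end{theorem}

No estimate is plugged into \eqref{eq:loss}, and no link in the model is cut. Nevertheless the posterior centres on the two-step estimator. For $\omega=1$ its variance is $V/n$, which includes the gain from estimating the propensity score.

\subsection{A Lower Bound for the Dimension}

\begin{theorem}\label{thm:lower}
There is a constant $C>1$, depending only on $q$, with the following property. Let $n\ge1$, $B\ge1$ and $r\ge n^{-1/2}$. Suppose that a model of dimension $D$ satisfies Assumption \ref{ass:reg} at level $B$ on $\cP_0$, and that its posterior has radius $r$ on $\cP_0$. Then
\[
\log n\le C^D\{1+\log(Bnr^2)\}.
\]
\end{theorem}

The theorem assumes nothing about how the model uses the propensity score, or whether it contains one. It also needs no second derivatives and no normal approximation to the posterior.

The proof studies the negative of the minimal risk as a function of a propensity coefficient $t$ and of $D+1$ outcome probabilities $\xi$. After a quadratic correction in $t$, this function is convex. Posterior concentration forces it to curve in every direction of $\xi$ that changes the treatment effect. On the other hand, its gradients in $\xi$ lie in a set of dimension at most $D$, so it has flat directions. Convexity in $t$ prevents the flat directions from turning as the inverse weights turn. Proposition \ref{prop:convex} makes this conflict quantitative in at most $3(D+1)$ changes of scale, each of which raises the scale to a fixed power. The constancy of flat directions is in the spirit of \citet{Hartman1959}, and our main tool, the partial Legendre transform, is familiar from the study of the Monge--Amp\`ere equation.

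\subsection{The Number of Parameters and the Rate of Contraction}

\begin{corollary}\label{cor:main}
Fix $q$ and $\kappa$. Consider sequences of models of dimension $D_n$ that satisfy Assumption \ref{ass:reg} at level $B_n\ge1$ and have radius $r_n\ge n^{-1/2}$ on $\cP$.
\begin{enumerate}
\item[(a)] If $B_n$ and $nr_n^2$ are bounded by a power of $\log n$, then $D_n\ge c\log\log n$ for large $n$, where $c>0$ depends only on $q$. Conversely, there is a sequence with
\[
D_n=\Big\{\frac{2q+1}{\log3}+o(1)\Big\}\log\log n,\quad B_n=O\{(\log\log n)^{13}\},\quad r_n=O(n^{-1/2}),
\]
whose posterior is asymptotically $\mathcal N(\hat\theta_n,V/n)$.
\item[(b)] Let $\gamma_D$ be the infimum of the $\gamma\ge0$ for which some sequence with $D_n\le D$ and $B_n=O(1)$ has $r_n=O(n^{-1/2+\gamma})$. With $C$ as in Theorem \ref{thm:lower},
\[
\tfrac12C^{-D}\ \le\ \gamma_D\ \le\ \tfrac34\cdot3^{-\lfloor(D-1)/(2q+1)\rfloor},
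\]
where the upper bound is for $D\ge4q+3$.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

The Linked Bayesian Bootstrap attains calibrated root-$n$ inference with $q+1$ estimating equations. Under Assumption \ref{ass:reg} with bounded minimal risk, no likelihood or loss of fixed dimension attains even the rate. This gives statistical force to the observation of \citet{Sabbagh2026} that the two steps do not form a gradient. The obstruction is nonetheless slight: the number of parameters has to grow, but only like $\log\log n$.

Several restrictions should be kept in mind. The lower bound is a worst-case statement, and its hard laws have discrete covariates whose support depends on $D$. It does not cover models with several distinct best fits. We have not optimized the base of the exponential, and the sharp dependence on $q$ is open. The chained model is a likelihood only in the sense of section \ref{sec:background}, with some mass on an unobserved value. We do not know whether a likelihood normalized on the observed values can do as well. Finally, our results on the construction are asymptotic, and we make no claim about its behavior in small samples.

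\appendix
\begin{center}
\textsc{Supplementary Material}
\end{center}

Auxiliary notation is local to each section below, except that section \ref{app:convex} uses that of section \ref{app:orders}. Constants $c,C>0$ may change from line to line.

\section{Proof of Theorem \ref{thm:upper}}

Constants depend only on $q$ and $\kappa$, and all $o(1)$ terms are uniform over $\cP$. The definition of $\alpha$ and the condition $J\le\alpha^{1/4}$ imply
\[
\alpha\to\infty,\qquad J\alpha^{-1/3}\to0,\qquad \textstyle\sum_j\lambda_j\to0,\qquad J\alpha\le n^{1/4},\qquad D=O(\log\log n).
\]
We treat $Q=P$ and $Q=\Pn$ together. Let $h_Q$ minimize $Q\rho(\cdot;h)$ over $[-2,2]^q$. We use the following facts: $Q\rho$ has Hessian at least $cI$ on this cube; $h_Q$ is interior; $|h_Q-h_0|=o(1)$; and $\sup|G_Q-G_P|=o(1)$. They hold for $Q=P$. For $Q=\Pn$ they hold on an event of probability $1-o(1)$, by the uniform law of large numbers for bounded Lipschitz families of fixed dimension. We work on that event.

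\medskip\noindent\emph{Step 1: decay of the feedback.} Fix $(\beta,v)$. The Hessian of $G_Q+W_Q$ in $\mathbf h$ is block tridiagonal with entries $O(\alpha^{1/3})$. Hence, for large $n$,
\begin{equation}\label{eq:strong}
\nabla^2_{\mathbf h}\Psi_Q\succeq c\alpha I
\end{equation}
on the whole box. Let $\tilde{\mathbf h}=\tilde{\mathbf h}(\beta,v)$ minimize $\Psi_Q$ in $\mathbf h$. The first order condition in block $j$, in the direction $h_Q-\tilde h_j$, gives
\[
c\alpha|\tilde h_j-h_Q|\le|\nabla_{h_j}(G_Q+W_Q)(\tilde{\mathbf h},\beta,v)| .
\]
For $j\ge2$, Taylor's theorem gives $|A_j|\le C|h_j-h_{j-1}|^2$ and $|\nabla_{\mathbf h}A_j|\le C|h_j-h_{j-1}|$. So $|\nabla_{\mathbf h}\Var_QA_j|\le C|h_j-h_{j-1}|^3$. With $d_j=\max_{i\ge j}|\tilde h_i-h_Q|$, we obtain
\[
d_1\le C\alpha^{-1}+C\alpha^{-2/3}d_1^3,\qquad d_j\le C\alpha^{-1}\lambda_j+C\alpha^{-2/3}d_{j-1}^3\quad(j\ge2).
\]
As $d_1$ is bounded, the first inequality gives $d_1\le C/\alpha=C\lambda_1$. Since $\lambda_j=\lambda_{j-1}^3$, induction then gives, for large $n$,
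\begin{equation}\label{eq:decay}
d_1\le C\lambda_1,\qquad d_j\le\alpha^{-1/2}\lambda_j\quad(2\le j\le J).
\end{equation}

\medskip\noindent\emph{Step 2: localization.} Put $\Psi^0=\alpha JQ\rho(\cdot;h_Q)+G_P(h_0,\beta_0,V)$. When all the $h_j$ are equal, $A_j=0$ for $j\ge2$. Therefore
\begin{equation}\label{eq:ref}
\Psi_Q(h_Q,\ldots,h_Q,\beta_0,V)=\Psi^0+o(1).
\end{equation}
At $h_1=h_0$ we have $\Var_PA_1\ge V+c|\beta-\beta_0|^2$, and so
\[
G_P(h_0,\beta,v)-G_P(h_0,\beta_0,V)\ge c(|\beta-\beta_0|^2+|v-V|^2).
\]
Also $W_Q\ge0$, the function $G_P$ is Lipschitz in $h_1$, and the logistic terms exceed their minimum by at least $c\alpha|h_1-h_Q|^2$. It follows that, everywhere on the box,
\begin{equation}\label{eq:local}
\Psi_Q(\mathbf h,\beta,v)\ge\Psi^0+c\big(|h_1-h_0|^2+|\beta-\beta_0|^2+|v-V|^2\big)-o(1).
\end{equation}

\medskip\noindent\emph{Step 3: part (a).} The bounds on the loss are immediate, and give (ii). Take $Q=P$. By \eqref{eq:ref} and \eqref{eq:local}, all minimizers of $\Psi_P$ lie in a convex set on which $(h_1,\beta,v)$ is within $o(1)$ of $(h_0,\beta_0,V)$. At the latter point the Hessian of $G_P$ in $(\beta,v)$ is block diagonal, with blocks $\Var_P(u)/V$ and $1/(2V^2)$. The function $W_P$ is convex in $\beta$. So on this convex set the $(\beta,v)$ block of the Hessian of $\Psi_P$ is at least $cI$.

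The $\mathbf h$ block satisfies \eqref{eq:strong}, and the mixed block has norm $O(\alpha^{1/3}J^{1/2})=o(\alpha^{1/2})$. The Hessian is therefore positive definite on the set, and $\Psi_P$ has a unique minimizer. By \eqref{eq:square}, so does $R_P$. This is (i).

For large $n$, both $l_J$ and $\Psi_Q$ are $n$-Lipschitz in the maximum norm. A cube of side $n^{-3/2}$ in $H$ that contains the minimizer has prior mass at least $\exp(-CD\log n)$. This gives (iii).

\medskip\noindent\emph{Step 4: part (b).} Take $Q=\Pn$ and write $n'=\omega n\ge n^{3/4}$. The normal variables in Algorithm \ref{algo:chain} have variances at most $Cn^{-1/2}$, and their means are at distance at least $1$ from the ends of their ranges. So the rejection probability is $o(1)$, and we may omit step 3 of the algorithm at a cost of $o(1)$ in total variation. The sum \eqref{eq:g} then telescopes in mean. Given $(\mathbf h,\beta,v)$,
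\begin{equation}\label{eq:cond}
g\sim\mathcal N\bigg(\Pn\mu(h_J),\ \frac1{n'}\Big\{v+(J-1)\alpha^{-1/3}+\sum_{j<J}\frac{|h_{j+1}-h_j|^2}{\lambda_j}\Big\}\bigg).
\end{equation}

Let $E$ denote expectation under the law in step 1 of the algorithm. Bound its normalizing integral below using a cube of side $n^{-2}$ at the point in \eqref{eq:ref}. By \eqref{eq:local}, for fixed $\delta>0$ the probability that $|v-V|>\delta$ is at most
\[
\exp\{-n'(c\delta^2-o(1))+CD\log n\}=o(1).
\]

Given $(\beta,v)$, the divergence theorem gives $E\{n'(\mathbf h-\tilde{\mathbf h})^\top\nabla_{\mathbf h}\Psi_Q\mid\beta,v\}\le qJ$. Indeed the boundary term is non-negative, because the box is convex and contains $\tilde{\mathbf h}$. By \eqref{eq:strong} and the optimality of $\tilde{\mathbf h}$, the integrand is at least $cn'\alpha|\mathbf h-\tilde{\mathbf h}|^2$. Thus $E|\mathbf h-\tilde{\mathbf h}|^2\le CJ/(n'\alpha)$. Together with \eqref{eq:decay}, this gives
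\begin{gather*}
n'E|h_J-\hat h_n|^2\le \frac{CJ}\alpha=o(1),\\
E\sum_{j<J}\frac{|h_{j+1}-h_j|^2}{\lambda_j}\le C\sum_j\lambda_j+\frac{CJ}{n'\alpha\lambda_{J-1}}=o(1).
\end{gather*}
Since $\Pn u(\cdot;\hat h_n)=0$, we have $\Pn\mu(\hat h_n)=\hat\theta_n$ for every $\beta$. Also $\mu$ is Lipschitz in $h$. Hence, outside a set of probability $o(1)$, the mean in \eqref{eq:cond} is $\hat\theta_n+o(n'^{-1/2})$ and the variance is $\{V+o(1)\}/n'$. As $V\ge\kappa$, part (b) follows. The last two assertions of the theorem follow from (b) and \eqref{eq:twostep}. \qed

\section{Orders of Vanishing}\label{app:orders}

Fix $N\ge2$. For $|t|\le1$ define
\begin{equation}\label{eq:a}
a_t=\big(1+e^{-ti/N}\big)_{i=1}^N\in\R^N .
\end{equation}
Let $\cJ_k(t)$ be the matrix with rows $a_t,a_t',\ldots,a_t^{(k)}$, where derivatives are in $t$. For $k\le4N$, the operator norms of $\cJ_k$, $\cJ_k'$ and $\cJ_k''$ are at most $\Lambda=10N$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. We say that a subspace $F\subset\R^N$ has \emph{index $\nu$ with margin $\gamma$ at $t$} if
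\[
\sigma_{i+1}\big(\cJ_{2i+\nu}(t)|_F\big)\ge\gamma\qquad(0\le i<\dim F).
\]
This limits the orders to which the functions $t\mapsto a_t^\top\zeta$, $\zeta\in F$, can vanish. In particular, if $F\ne\{0\}$ has index $0$, then $|a_t^\top\zeta|\ge\gamma$ for some unit vector $\zeta\in F$.

Classically, a space of analytic functions has exceptional orders of vanishing only at the zeros of its Wronskian. We need a quantitative version in which all the orders are lowered together, at a cost whose exponent does not depend on $N$.

\begin{lemma}\label{lem:orders}
Let $1\le\nu\le2N$ and $0<\eps\le(100N)^{-2}$. Suppose that $F$ has index $\nu$ with margin $\eps$ at each of the points $t_0+j\eps^4\in[-1,1]$, $0\le j\le N$. Then at one of these points it has index $\nu-1$ with margin $\eps^8$.
\end{lemma}

\begin{proof}
Fix $i<\dim F$ and put $k=2i+\nu$. There are at most $N$ values of $i$, so it suffices to show that $\sigma_{i+1}(\cJ_{k-1}|_F)<\eps^8$ at no more than one of the points. Suppose that this holds at two points $t,t'$, and let $\tau=|t-t'|\in[\eps^4,N\eps^4]$.

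There is a subspace of codimension $i$ in $F$ on which $\cJ_{k-1}(t)$ has norm at most $\eps^8$. There is also a subspace of dimension $i+1$ on which $\cJ_k(t)$ is bounded below by $\eps$. Take a unit vector $\zeta$ in both. Then $|\zeta^\top a_t^{(k)}|\ge\eps/2$, and Taylor's theorem gives
\begin{equation}\label{eq:big}
|\cJ_{k-1}(t')\zeta|\ge|\zeta^\top a_{t'}^{(k-1)}|\ge\eps\tau/2-\eps^8-\Lambda\tau^2\ge\eps\tau/3 .
\end{equation}
If $i=0$, this already contradicts the supposition at $t'$.

Let $i\ge1$. The rows of $\cJ_{k-2}$ and of $\cJ_{k-2}'$ are rows of $\cJ_{k-1}$. So Taylor's theorem also gives
\[
|\cJ_{k-2}(t')\zeta|\le2\eps^8+\Lambda\tau^2\le2\Lambda\tau^2 .
\]
By hypothesis, $\cJ_{k-2}(t')$ is bounded below by $\eps$ on a subspace $F_1\subset F$ of dimension $i$. By supposition, $\cJ_{k-1}(t')$ has norm at most $\eps^8$ on a subspace $F_2\subset F$ of codimension $i$. These subspaces meet only in $0$, so $\zeta=\zeta_1+\zeta_2$ with $\zeta_1\in F_1$ and $\zeta_2\in F_2$. Then
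\[
\eps|\zeta_1|\le2\Lambda\tau^2+\eps^8(1+|\zeta_1|),
\]
whence $|\zeta_1|\le6\Lambda\tau^2/\eps\le1$. It follows that $|\cJ_{k-1}(t')\zeta|\le\Lambda|\zeta_1|+2\eps^8\le8\Lambda^2\tau^2/\eps$. With \eqref{eq:big} this gives $\eps^2\le24\Lambda^2N\eps^4$, which is false.
\end{proof}

\begin{lemma}\label{lem:nested}
Suppose that $F$ has index $\nu$ with margin $\gamma\le1$ at $t$. Let $\dim F'=\dim F-j$, where $j\ge0$ and $\nu+2j\le2N$. If every unit vector of $F'$ is within $\gamma/(4\Lambda)$ of $F$, then $F'$ has index $\nu+2j$ with margin $\gamma/2$ at $t$.
\end{lemma}

\begin{proof}
Orthogonal projection onto $F$ maps $F'$ injectively onto a subspace of codimension $j$ in $F$. Let $i<\dim F'$ and $k=2(i+j)+\nu$. The matrix $\cJ_k(t)$ is bounded below by $\gamma$ on a subspace of $F$ of dimension $i+j+1$. This subspace meets the projection of $F'$ in dimension at least $i+1$. On the preimage of the intersection in $F'$, the matrix $\cJ_k(t)$ is bounded below by $\gamma\{1-\gamma/(4\Lambda)\}-\gamma/4\ge\gamma/2$.
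\end{proof}

Finally, the matrix with rows $a_0',\ldots,a_0^{(N)}$ has entries $(-i/N)^k$. By the Vandermonde formula its determinant has modulus at least $N^{-N^2}$, and its norm is at most $N$. So its least singular value is at least $N^{-2N^2}$. Its first $i+1$ rows are rows of $\cJ_{2i+1}(0)$. Hence
\begin{equation}\label{eq:start}
\R^N\text{ has index $1$ with margin }N^{-2N^2}-\Lambda|t|\text{ at }t.
\end{equation}

\section{Flat Directions of a Degenerate Convex Function}\label{app:convex}

Write $\Delta_\zeta\varphi(t,\xi)=\varphi(t,\xi+\zeta)+\varphi(t,\xi-\zeta)-2\varphi(t,\xi)$.

\begin{proposition}\label{prop:convex}
There is an absolute constant $C_0$ with the following property. Let $N\ge2$, and let $\varphi$ be convex and $1$-Lipschitz on $[-1,1]\times[-1,1]^N$. Suppose that, for every $t$, the set of all subgradients of $\varphi(t,\cdot)$ at points of $(-1,1)^N$ has empty interior. Let $0<\eps_0\le\exp(-C_0^N)$. Then there are $t,\xi,\zeta$ with $\xi\pm\zeta\in[-1,1]^N$, and a number $w$, such that
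\[
\eps_0^{200^{3N}}\le w\le\eps_0^{100},\qquad \Delta_\zeta\varphi(t,\xi)\le w,\qquad|a_t^\top\zeta|\ge w^{1/10}.
\]
\end{proposition}

\begin{proof}
Let $M=\lceil\{200^{3N}\log(1/\eps_0)\}^{1/2}\rceil$. We run an iteration with two radii, starting from $\eps=\eps_0$ and $\varrho=1/2$. In each step we put
\[
w=\eps^{100},\qquad\varrho'=\varrho e^{-5M},
\]
and at the end of the step we replace $(\eps,\varrho)$ by $(w^2,\varrho')$. There will be at most $3N$ steps. If $C_0$ is large enough, then $\eps_0\le(100N)^{-4N^2}$, and throughout these steps
\begin{equation}\label{eq:radii}
w\ge\eps_0^{200^{3N}}\ge e^{-M^2},\qquad\varrho'\ge\tfrac12e^{-15MN}\ge\eps_0^{1/2}.
\end{equation}

\medskip\noindent\emph{Windows.} For $I\subset\{1,\ldots,N\}$, split $\xi=(y,s)$ into the coordinates in $I$ and the rest. For $p\in\R^I$ define the partial Legendre transform
\[
\psi(t,p,s)=\min_{y\in[-1,1]^I}\{\varphi(t,y,s)-p^\top y\}.
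\]
It is convex in $(t,s)$, concave in $p$, and $1$-Lipschitz in each coordinate. A \emph{window} consists of a set $I$ and a region
\[
|t-t_0|\le\eps,\qquad|p-p_0|_\infty\le\eps,\qquad|s-s_0|_1\le\varrho .
\]
Its \emph{contact points} are all the $(y,s)$ such that $y$ attains the minimum for some $(t,p,s)$ in the region. The first window has $I=\emptyset$, $t_0=0$ and $s_0=0$. Each new window will have its range of $t$, and its contact points, among those of the previous one. So all contact points lie in the open cube.

We also maintain an affine subspace $\xi_*+F$, an integer $\nu\ge1$ and a number $\gamma\in[2\eps,2\eps_0]$ such that:
\begin{enumerate}
\item[(I1)] every contact point is within $\gamma^2$ of $\xi_*+F$;
\item[(I2)] $F$ has index $\nu$ with margin $\gamma$ at every $t$ in the window.
\end{enumerate}
By \eqref{eq:start}, we may start with $F=\R^N$, $\nu=1$ and $\gamma=2\eps_0$.

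Call a step \emph{flat} if
\begin{equation}\label{eq:flat}
\psi(t,p,s_0+z)+\psi(t,p,s_0-z)-2\psi(t,p,s_0)\le w
\end{equation}
whenever $|t-t_0|\le\eps/2$, $|p-p_0|_\infty\le\eps/2$ and $|z|_1\le\varrho'$. Otherwise call it \emph{curved}.

\medskip\noindent\emph{A curved step enlarges $I$.} Choose $(t_1,p_1)$ at which \eqref{eq:flat} fails. At this $(t_1,p_1)$, let $\Omega(R)$ be the maximum of the left side of \eqref{eq:flat} over $|z|_1\le R$. Then $\Omega(\varrho)\le1$ and $\Omega(4^{-M}\varrho)>w\ge e^{-M^2}$. So for some $R=4^{-j}\varrho$ with $1\le j\le M$,
\[
\Omega:=\Omega(R)>w,\qquad\Omega(4R)\le e^M\Omega .
\]
The left side of \eqref{eq:flat} is even and convex in $z$, so $\Omega$ is attained at $z=R\be_i$ for a coordinate vector $\be_i$ with $i\notin I$.

Subtract from $\psi(t_1,p_1,\cdot)$ a supporting affine function at $s_0$. The result is convex and lies in $[0,e^M\Omega]$ on the $\ell_1$ ball of radius $4R$ about $s_0$. It is therefore $e^M\Omega/(2R)$-Lipschitz for the $\ell_1$ norm on the ball of radius $2R$. For $z$ with $z_i=0$ and a scalar $b$, consider
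\[
E_\pm=\psi(t,p,s_0+z\pm R\be_i)-\psi(t,p,s_0+z)\mp bR .
\]
There is a value $b_1$ such that $E_+=E_-=\Omega/2$ at $(t,p,b,z)=(t_1,p_1,b_1,0)$. Since $\varrho'\le Re^{-M}/4$, moving $z$ within $|z|_1\le\varrho'$ changes $E_\pm$ by at most $\Omega/4$. Moving each coordinate of $(t,p,b)$ by at most $w^2$ then changes $E_\pm$ by at most $(2N+3)w^2<\Omega/4$.

Thus $E_\pm>0$ on this whole range. By convexity, every minimizer of
\[
x\longmapsto\psi(t,p,s_0+z+x\be_i)-bx
\]
lies in $(-R,R)$. Take the new window to have index set $I\cup\{i\}$ and radii $(w^2,\varrho')$, centred at $t_1$, at $(p_1,b_1)$, and at the remaining coordinates of $s_0$. Since $R+\varrho'\le\varrho$, its contact points are contact points of the old window. We keep $\xi_*$, $F$, $\nu$ and $\gamma$, so (I1) and (I2) persist.

If $I$ became $\{1,\ldots,N\}$, every $p$ in a cube would be a subgradient of $\varphi(t_1,\cdot)$ at an interior point. This is excluded. So there are at most $N-1$ curved steps.

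\medskip\noindent\emph{In a flat step the slope barely depends on $t$.} Let $f(t,p)$ be a subgradient of $\psi(t,p,\cdot)$ at $s_0$. On the range of \eqref{eq:flat},
\[
0\le\psi(t,p,s_0+z)-\psi(t,p,s_0)-f(t,p)^\top z\le w .
\]
Fix $p$ and write $\chi(t)=\psi(t,p,s_0)$. Joint convexity gives
\[
2\chi(t)\le\psi(t+\tau,p,s_0+z)+\psi(t-\tau,p,s_0-z).
\]
Using both signs of $z$, we obtain
\[
|\{f(t+\tau,p)-f(t-\tau,p)\}^\top z|\le\chi(t+\tau)+\chi(t-\tau)-2\chi(t)+2w .
\]
Divide the interval between $t_0$ and $t$ into $\lceil w^{-1/2}\rceil$ pieces of equal length $2\tau$, and add these inequalities. As $\chi$ is convex and $1$-Lipschitz, its second differences sum to at most $2\tau\le w^{1/2}$. So $|\{f(t,p)-f(t_0,p)\}^\top z|\le5w^{1/2}$. Consequently, on the range of \eqref{eq:flat},
\begin{equation}\label{eq:affine}
|\psi(t,p,s_0+z)-\psi(t,p,s_0)-f(t_0,p)^\top z|\le6\eps^{50}.
\end{equation}

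\medskip\noindent\emph{In a flat step the contact points lie near parallel subspaces.} Call $t_0+j\eps^4$, $0\le j\le N$, the \emph{candidates}. Put $\ell=\eps^{25}$, and for $i\in I$ let
\[
S_i(t,p,z)=2\psi(t,p,s_0+z)-\psi(t,p+\ell\be_i,s_0+z)-\psi(t,p-\ell\be_i,s_0+z)\ \ge0 .
\]
Because $\psi$ is concave and $1$-Lipschitz in the $i$th coordinate of $p$, the integral of $S_i$ over that coordinate is at most $2\ell^2$. So the average of $S_i$ over $|p-p_0|_\infty\le\eps/4$ is at most $4\ell^2/\eps$. Sum over $i$, over the candidates, and over the vertices of the ball $|z|_1\le\varrho'$. We find a point $p_1$ in this cube at which every one of these terms is at most $16N^3\ell^2/\eps\le\eps^{48}$.

Let $t_1$ be any candidate, and consider the window with index set $I$, centre $(t_1,p_1,s_0)$ and radii $(w^2,\varrho')$. It is contained in the old window. By \eqref{eq:affine}, $S_i$ is within $24\eps^{50}$ of an affine function of $z$. Together with the Lipschitz property in $(t,p)$, this gives $S_i\le2\eps^{48}$ throughout the new window. Any minimizer $y$ at $(t,p,s)$ satisfies
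\[
\psi(t,p+\ell\be_i,s)-\psi(t,p,s)\le-\ell y_i\le\psi(t,p,s)-\psi(t,p-\ell\be_i,s),
\]
and the two bounds differ by $S_i$. Define a linear map $T$ and a vector $y_*$ by
\begin{align*}
(Tz)_i&=-\ell^{-1}\{f(t_0,p_1+\ell\be_i)-f(t_0,p_1)\}^\top z,\\
y_{*i}&=-\ell^{-1}\{\psi(t_1,p_1+\ell\be_i,s_0)-\psi(t_1,p_1,s_0)\} .
\end{align*}
Using \eqref{eq:affine} once more, every contact point $(y,s_0+z)$ of the new window satisfies
\begin{equation}\label{eq:contact}
|y-y_*-Tz|\le3N^{1/2}\eps^{23}\le\eps^{22}.
\end{equation}
Let $F'$ be the subspace of all vectors $(Tz,z)$, of dimension $N-|I|$. If $I=\emptyset$, then $F'=\R^N$ and \eqref{eq:contact} is vacuous. The essential point is that $F'$ does not depend on the candidate $t_1$.

\medskip\noindent\emph{A flat step lowers the index.} Let $|z|_1=\varrho'$. Apply (I1) and \eqref{eq:contact} to contact points above $s_0+z$ and $s_0-z$. This shows that $(Tz,z)$ is within $\gamma^2+\eps^{22}\le2\gamma^2$ of $F$. Its length is at least $\varrho'N^{-1/2}$. By \eqref{eq:radii} and $\gamma\le2\eps_0$, every unit vector of $F'$ is thus within $2\gamma^2N^{1/2}/\varrho'\le\gamma/(4\Lambda)$ of $F$.

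Let $j=\dim F-\dim F'$. This is the number of curved steps since the previous flat step, or since the start. We put
\[
\nu'=\nu+2j-1 .
\]
With this updating rule, $\nu+2j$ is at most $1$ plus twice the total number of curved steps, and so is less than $2N$. By Lemma \ref{lem:nested}, $F'$ has index $\nu+2j$ with margin $\gamma/2\ge\eps$ at every candidate. By Lemma \ref{lem:orders}, we can choose the candidate $t_1$ so that $F'$ has index $\nu'$ with margin $\eps^8$ there.

If $\nu'\ge1$, we continue with the window at $t_1$, the affine subspace $(y_*,s_0)+F'$, the index $\nu'$ and the margin $\eps^9$. Property (I1) follows from \eqref{eq:contact}. Property (I2) holds because $\eps^8-\Lambda w^2\ge\eps^9$. Also $\eps^9\in[2w^2,2\eps_0]$, as required.

\medskip\noindent\emph{Termination.} After a flat step, $\nu'$ equals $1$, plus twice the number of curved steps, minus the number of flat steps. There are at most $N-1$ curved steps, so some flat step among the first $3N$ steps has $\nu'=0$. At that step there is $z$ with $|z|_1=\varrho'$ and
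\[
|a_{t_1}^\top(Tz,z)|\ge\eps^8\varrho'N^{-1/2}\ge\eps^9 .
\]
Let $\xi_\pm$ be contact points for $(t_1,p_1,s_0\pm z)$, and put $\xi=(\xi_++\xi_-)/2$ and $\zeta=(\xi_+-\xi_-)/2$. By \eqref{eq:contact},
\[
|a_{t_1}^\top\zeta|\ge\eps^9-\Lambda\eps^{22}\ge\eps^{10}=w^{1/10}.
\]
The point $\xi$ has the form $(y,s_0)$, so $\varphi(t_1,\xi)-p_1^\top y\ge\psi(t_1,p_1,s_0)$. Hence $\Delta_\zeta\varphi(t_1,\xi)$ is at most the left side of \eqref{eq:flat}, and so at most $w$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Constants depend only on $q$. Put $N=D+1$ and $K=Bnr^2\ge1$. We may assume that $n\ge(1000Nq)^2$, since otherwise the conclusion holds for a large enough $C$.

\medskip\noindent\emph{Step 1: a family of laws.} Let $x_i=(i/N)\be_1\in\R^q$ for $1\le i\le N$. For $(t,\xi)\in[-1,1]^{1+N}$, define $P_{t,\xi}$ as follows. The covariate equals each $x_i$ with probability $1/(2N)$, and each $-\be_k$, $1\le k\le q$, with probability $1/(2q)$. The propensity parameter is $h_0=t\be_1$. The outcome is binary, with
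\[
P_{t,\xi}(Z=1,Y=1\mid X=x_i)=(2+\xi_i)/16,
\]
and $Y=0$ unless $Z=1$ and $X$ is one of the $x_i$.

All propensity scores lie in $[0.268,0.732]$, and $P_{t,\xi}(Y=1\mid X=x_i,Z=1)\in[0.085,0.7]$. We have $P_{t,\xi}(XX^\top)\succeq I/(2q)$ and $V\ge \mathbb E\Var(m\mid X,Z)\ge1/20$, so $P_{t,\xi}\in\cP_0$. These laws share a finite support, whose points we call \emph{cells}. Each cell has probability at least $1/(32Nq)$. With $a_t$ as in \eqref{eq:a},
\begin{equation}\label{eq:theta}
\theta(P_{t,\xi})=\theta(P_{t,0})+a_t^\top\xi/(32N).
\end{equation}

\medskip\noindent\emph{Step 2: the minimal risk.} The risk has the form
\[
R_{t,\xi}(\eta)=R_{t,0}(\eta)-L(\eta)^\top\xi,\qquad L_i(\eta)=\frac{l(x_i,1,0;\eta)-l(x_i,1,1;\eta)}{32N}.
\]
Let $\varphi_0(t,\xi)=-\min_\eta R_{t,\xi}(\eta)$. Each cell probability varies over $(t,\xi)$ by at most a constant factor. Its gradient, and its second derivative in $t$, are at most a constant multiple of the probability itself.

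Since $l\ge0$, Assumption \ref{ass:reg}(ii) now has the following consequence. If $\eta$ minimizes the risk at some $(t,\xi)$, then the gradient of $R_{t,\xi}(\eta)$ in $(t,\xi)$, and its second derivative in $t$, are bounded by $CB$ at every $(t,\xi)$. The function $\varphi_0$ is the maximum of $-R_{t,\xi}(\eta)$ over such $\eta$. So for suitable constants $C_1,C_2$, the function
\[
\varphi(t,\xi)=\frac{\varphi_0(t,\xi)+C_1Bt^2}{C_2B}
\]
is convex and $1$-Lipschitz.

At an interior $\xi$, the subdifferential of $\varphi_0(t,\cdot)$ is the convex hull of the values of $L$ at the minimizers, by Danskin's theorem. By Assumption \ref{ass:reg}(i), it is a single point of $L(H)$. The set $L(H)$ is a Lipschitz image in $\R^{D+1}$ of a subset of $\R^D$, so it has Lebesgue measure zero. Hence Proposition \ref{prop:convex} applies to $\varphi$.

We shall also need to compare $\varphi_0$ with the marginal likelihood. Let $\mathbf n=(n_o)$ be a real vector indexed by the cells, with $|n_o-nP_{t,\xi}(o)|\le4n^{1/2}$ for all $o$. Put $\delta=128Nqn^{-1/2}<1$. Then $\sum_on_ol(o;\eta)$ lies between $(1\pm\delta)nR_{t,\xi}(\eta)$. By Assumption \ref{ass:reg}(ii) and (iii),
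\begin{equation}\label{eq:laplace}
\Big|\frac1n\log\int\exp\Big\{-\sum_on_ol(o;\eta)\Big\}\pi(d\eta)-\varphi_0(t,\xi)\Big|\le\delta B+3n^{-1/2}\le CNBn^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: concentration forces curvature.} We claim that whenever $\xi\pm\zeta\in[-1,1]^N$,
\begin{equation}\label{eq:curv}
(a_t^\top\zeta)^2\le e^{C_3N^2}K\{\Delta_\zeta\varphi(t,\xi)+n^{-1/2}\}.
\end{equation}
Let $T=\lfloor|a_t^\top\zeta|/(256Nr)\rfloor$, and note that $T\le n^{1/2}$. If $T=0$ the claim is clear, so suppose that $T\ge1$. Obtain $k\in\mathbb Z^N$ by rounding each coordinate of $n\zeta/(64NT)$ towards zero. For $|j|\le2T$, let $P_j=P_{t,\,\xi+32Njk/n}$; the second subscript stays in the cube. By \eqref{eq:theta},
\begin{equation}\label{eq:sep}
|\theta(P_{j+1})-\theta(P_j)|=|a_t^\top k|/n\ge4r-4N/n>2r .
\end{equation}

Let $\mathcal D=(X_i,Z_i)_{i\le n}$, whose law does not depend on $j$. Let $S\in\mathbb Z^N$ be the vector of counts in the cells $(x_i,1,1)$. The pair $(\mathcal D,S)$ determines all cell counts, and hence the posterior, while $\mathcal D$ determines $g$. For an integer $|j|\le T$, call $(\mathcal D,S)$ \emph{good for $j$} if
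\[
\Pi_n\{|g-\theta(P_j)|\le r\}\ge3/4
\]
and the vector of cell counts is within Euclidean distance $2n^{1/2}$ of $nP_j$. By the hypothesis on the radius and Chebyshev's inequality, this event has $P_j^n$-probability at least $1/2$.

If a pair is good, at least $n/(16N)$ treated units have covariate $x_i$, for each $i$. Given such a $\mathcal D$, the coordinates of $S$ are independent binomial variables with success probabilities in $[0.085,0.7]$. So each value of $S$ has conditional probability at most $(CN/n)^{N/2}$. Moreover, if the pair is good for $j$, then $S-jk$ belongs to a set of at most $(5n^{1/2})^N$ lattice points that does not depend on $j$. Summing over $j$, we find $\mathcal D$ and $S_0$ such that the number $G$ of integers $|j|\le T$ for which $(\mathcal D,S_0+jk)$ is good for $j$ satisfies
\begin{equation}\label{eq:count}
G\ge T(CN)^{-N}.
\end{equation}

Fix this $\mathcal D$ and $S_0$. For real $j$, let $\mathbf n(j)$ be the vector of cell counts given by $(\mathcal D,S_0+jk)$, extended affinely in $j$. The difference $\mathbf n(j)-nP_j$ does not depend on $j$, so it has norm at most $2n^{1/2}$. Put
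\[
\Phi(j)=\log\int\exp\Big\{-\sum_on_o(j)\,l(o;\eta)\Big\}\pi(d\eta).
\]
The corresponding posteriors form an exponential family in $j$ with cumulant function $\Phi$.

Let $j<j'$ be two good indices. By \eqref{eq:sep}, their posteriors give mass at least $3/4$ to disjoint sets, and so are at total variation distance at least $1/2$. By Pinsker's inequality, their symmetrized Kullback--Leibler divergence is at least $1$. That is,
\[
(j'-j)\{\Phi'(j')-\Phi'(j)\}\ge1 .
\]
Summing over consecutive good indices and applying the Cauchy--Schwarz inequality gives $\Phi'(T)-\Phi'(-T)\ge(G-1)^2/(2T)$. By convexity,
\[
\Phi(2T)+\Phi(-2T)-2\Phi(0)\ge T\{\Phi'(T)-\Phi'(-T)\}\ge(G-1)^2/2 .
\]
In each cell, $\mathbf n(\pm2T)$ is within $2n^{1/2}+2T\le4n^{1/2}$ of $nP_{t,\xi\pm\zeta}$. So \eqref{eq:laplace} applies to all three terms on the left, and
\[
G^2\le CNnB\{\Delta_\zeta\varphi(t,\xi)+n^{-1/2}\}.
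\]
Since $|a_t^\top\zeta|\le512NrT$, this and \eqref{eq:count} prove \eqref{eq:curv}.

\medskip\noindent\emph{Step 4: conclusion.} Apply Proposition \ref{prop:convex} with
\[
\eps_0=\min\big\{\exp(-C_0^N),\ e^{-C_3N^2}/(4K)\big\}.
\]
By \eqref{eq:curv}, the resulting $w$ satisfies $w^{1/5}\le(w+n^{-1/2})/(4\eps_0)$. If $n^{-1/2}\le w$, the right side is at most $w^{99/100}/2$, because $\eps_0\ge w^{1/100}$. This is impossible. Therefore $n^{-1/2}>w\ge\eps_0^{200^{3N}}$, and
\[
\log n\le2\cdot200^{3N}\log(1/\eps_0)\le C^D(1+\log K).
\]
This completes the proof. \qed

\section{Proof of Corollary \ref{cor:main}}

In (a), $\log(B_nnr_n^2)=O(\log\log n)$. Taking logarithms in Theorem \ref{thm:lower} gives $D_n\log C\ge\{1-o(1)\}\log\log n$. For the converse, take $\omega=1$ and the largest $J$ for which $\alpha\ge J^4$. Increasing $J$ by one replaces $\alpha$ by $\alpha^{1/3}$, so $J^4\le\alpha<(J+1)^{12}$. As $\log\alpha=\log n/(2\cdot3^{J-1})$, we have $J\sim\log\log n/\log3$. Theorem \ref{thm:upper} gives the stated properties.

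In (b), Theorem \ref{thm:lower} gives $B_nnr_n^2\ge e^{-1}n^{C^{-D}}$, which is the lower bound. For the upper bound, fix $J=\lfloor(D-1)/(2q+1)\rfloor\ge2$ and take $\omega=1/(J\alpha)$. By Theorem \ref{thm:upper}, the loss is bounded and the radius is
\[
O\{(\alpha/n)^{1/2}\}=O\big(n^{-1/2+3^{1-J}/4}\big).
\]
This completes the proof. \qed

\end{document}
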